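# The price of repetition in locomotive fleet fueling

Claude

*Autonomous unpublished manuscript*

**Abstract:** When locomotives follow a cyclic schedule, the standard fueling model makes the fueling plan repeat with the schedule. This paper determines the worst-case cost of this restriction. If every locomotive burns at least one tank of fuel per cycle, the best repeating plan costs at most twice as much as the best infinite horizon plan, and the factor is tight. For data written in binary, approximating the infinite horizon optimum within any constant below two is PSPACE-hard, even under the same assumption and with a single yard. Hence, unless NP = PSPACE, no mixed integer program that can be built in polynomial time has a better constant guarantee than the cyclic model.

**Keywords:** Railway application, cyclic scheduling, mixed integer programming, computational complexity

## 1. Introduction

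A railway that fuels its locomotives from tanker trucks pays for the fuel, for the delays that refueling causes, and for the truck contracts. Raviv and Kaspi [1] minimize the sum of these costs by a mixed integer linear program (MILP). Related models were studied by Nourbakhsh and Ouyang [2] and by Kumar and Bierlaire [3]. For long term contracting, [1] proposes a cyclic version, in which each locomotive ends the schedule with the fuel it started with.

A repeating schedule does not require a repeating fueling plan. Two locomotives may, for instance, take turns at one truck in alternate cycles. This raises two questions: how much does the cyclic model lose, and can another model of reasonable size lose less?

Infinite horizon problems with periodic data have been studied in other settings. Graves and Orlin [4] showed that single item lot-sizing with cyclic data has a periodic optimal policy. Orlin solved periodic network flows with convex costs in polynomial time [5], and proved that periodic versions of many NP-complete problems are PSPACE-complete [6]. Fotakis et al. [7] recently proved PSPACE-completeness of pinwheel scheduling.

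Such hardness results need not prevent good approximations. Marathe et al. [8] showed that, for several periodic problems, finite windows lose only a factor of $1+\varepsilon$. PSPACE-hardness of approximation is known for stochastic problems, see Condon et al. [9], and for a recurrent routing problem whose payoffs depend on revisit times, see Klaška et al. [10]. None of these results determines the approximability of periodic fixed charge flows, which underlie the fueling problem.

The contribution of this paper is an answer to both questions when every locomotive burns at least one tank per cycle. The worst-case loss is exactly a factor of two. For binary data, any smaller constant is PSPACE-hard to achieve. NP-hardness does not preclude an exact MILP of polynomial size, whereas this result precludes even one with a guarantee of 1.99, unless NP = PSPACE. The main step, which may be of independent interest, is that periodic fixed charge flows with binary data are PSPACE-hard to approximate within any constant.

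Section 2 formulates the problem. Section 3 proves the factor of two and its tightness. Section 4 derives the hardness results from a reduction that is presented in Section 5. Extensions and limitations are discussed in Section 6.

## 2. Notation and mathematical formulation

The notation of [1] is used, with an additional index for the cycle.

**Indices**

| | |
|---|---|
| $i,\ j$ | Locomotive, and its stop within a cycle, $j=1,\dots,N_i$ |
| $k,\ d$ | Yard, and day within a cycle |
| $t$ | Cycle |

**Parameters**

| | |
|---|---|
| $yard(i,j),\ day(i,j)$ | Place and day of a stop |
| $D_{i,j}$ | Delay cost of refueling at the stop |
| $FC_{i,j}$ | Fuel burnt between the stop and the next one |
| $LT_i$ | Tank capacity |
| $TT_k,\ CC_k$ | Daily capacity of a truck, and its cost per cycle |
| $P_k$ | Fuel price |

All data are non-negative integers written in binary, with $TT_k\ge1$ and $FC_{i,j}\le LT_i$. The consumption per cycle, $C_i=\sum_jFC_{i,j}$, is positive. Let

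$$\ell=\max_i\lceil LT_i/C_i\rceil .$$

Thus $\ell=1$ means that every locomotive burns at least one tank per cycle.

**Decision variables**

| | |
|---|---|
| $y_k$ | Number of trucks, the same in all cycles |
| $x^t_{i,j}$ | Indicator of refueling at a stop in cycle $t$ |
| $f^t_{i,j}$ | Fuel bought at the stop |
| $v^t_{i,j}$ | Fuel on arrival, where $v^t_{i,N_i+1}$ stands for $v^{t+1}_{i,1}$ |

The infinite horizon problem is

$$\text{minimize}\quad \sum_kCC_ky_k+\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{i,j}\left(D_{i,j}x^t_{i,j}+P_{yard(i,j)}f^t_{i,j}\right)\tag{1}$$

subject to

$$v^t_{i,j+1}=v^t_{i,j}+f^t_{i,j}-FC_{i,j}\qquad\forall i,j,t\tag{2}$$

$$v^t_{i,j}+f^t_{i,j}\le LT_i\qquad\forall i,j,t\tag{3}$$

$$f^t_{i,j}\le LT_i\,x^t_{i,j}\qquad\forall i,j,t\tag{4}$$

$$\sum_{(i,j):\,yard(i,j)=k,\ day(i,j)=d}f^t_{i,j}\le TT_k\,y_k\qquad\forall k,d,t\tag{5}$$

$$y_k\in\mathbb Z_{\ge0},\quad x^t_{i,j}\in\{0,1\},\quad f^t_{i,j},v^t_{i,j}\ge0.\tag{6}$$

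The initial inventories are free, as in the cyclic model. The optimal value is denoted by $Z_\infty$. Let $Z_m$ be the optimal value over *$m$-periodic* plans, which repeat every $m$ cycles. Such plans are regarded as defined for all integers $t$. The cyclic model of [1] computes $Z_1$.

**Proposition 1:** $Z_\infty=Z_m$ for some $m\le\prod_i(LT_i+1)$. Deciding whether $Z_\infty$ is at most a given rational number is in PSPACE.

**Proof:** Only values $y_k\le\sum_iN_iLT_i$ need be considered. Fix $y$ and form a graph whose nodes are the integer vectors of inventories at the start of a cycle. Its arcs are the integer plans for one cycle, with their delay and fuel costs.

Take any plan and fix its $x$ variables in the first $T$ cycles. The remaining constraints describe a network flow with integer data, so they have an integer solution of no greater cost. This solution is a walk of $T$ arcs, which splits into simple circuits and a path of bounded length. Hence no plan with this $y$ is cheaper than repeating a simple circuit of minimum mean cost.

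The vector $y$ and the circuit can be guessed, one arc at a time, in polynomial space. Savitch's theorem completes the proof. ■

## 3. The cost of repeating a plan

Fix an optimal periodic plan, and let $Z^C,Z^D,Z^F$ be its contracting, delay and fuel costs per cycle. Following [1], a yard is called *non-binding* if, on each day, one truck can supply a full tank for every stop made there. The next proof averages over windows, in the spirit of [8].

**Proposition 2:** For every $m\ge\ell$,

$$Z_m\le 2Z^C+\left(1+\frac{\ell}{m}\right)Z^D+Z^F\le2Z_\infty .$$

If all yards are non-binding, then $Z_m\le(1+\ell/m)Z_\infty$.

**Proof:** Measure the position of locomotive $i$ by its cumulative consumption, so that cycle $t$ starts at $tC_i$. If it reaches a stop at position $s$ with $v$ gallons and buys $f$, assign the positions $(s+v,s+v+f]$ to that stop. By (2) these intervals partition the line. By (3), each position is assigned to an earlier stop at most $LT_i$ behind it.

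Choose a window of cycles $t,\dots,t+m-1$, common to all locomotives. Keep the assignment of the positions in this window, and repeat it with period $m$. At each stop, buy the amount now assigned to it. No locomotive runs out of fuel. The fuel on board after a stop at $s$ is assigned to positions in $(s,s+LT_i]$, so no tank overflows.

The fuel for the window was originally bought in cycles $t-\ell,\dots,t+m-1$. These are at most $2m$ consecutive cycles, so each day of the new plan combines parts of the purchases of at most two original days. Therefore $2y_k$ trucks suffice at yard $k$. At a non-binding yard, $y_k$ trucks suffice.

Per period, the new delay cost is at most the original delay cost of these $m+\ell$ cycles. The new fuel cost is the original cost of the fuel burnt in the window. Averaged over $t$, these two amounts are $(m+\ell)Z^D$ and $mZ^F$. Some window does at least as well as the average. ■

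The lower bounds are easier to describe in terms of flows. A **periodic network** has linearly ordered nodes $\nu$ with supplies $b_\nu$, where a negative supply is a demand. Each arc $e$ joins two distinct nodes and has a capacity $cap_e>0$. It also has a non-negative charge, paid in each cycle in which flow is sent on it. Parallel arcs are allowed, and no demand exceeds the total capacity entering its node.

Flow sent on a forward arc arrives in the same cycle, and flow sent on a backward arc arrives in the next one. In each cycle, outflow minus inflow at $\nu$ must be at most $b_\nu$. Let $\Phi_m$ be the least average charge per cycle of an $m$-periodic flow, or $\infty$ if none exists. Let $\Phi=\inf_m\Phi_m$.

A fueling instance is called **simple** if it has one yard, zero fuel price, $\ell=1$, at most three stops per locomotive, and $LT_i=TT$ for all $i$.

**Proposition 3:** Given a periodic network with integer data and an integer $CC\ge0$, one can construct in polynomial time a simple instance whose best $m$-periodic plan with one truck costs $CC+\Phi_m$, for every $m$. For this instance,

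$$\min\{2CC,\ CC+\Phi_m\}\le Z_m\le CC+\Phi_m.\tag{7}$$

**Proof:** A truck costs $CC$. The truck and all tanks have capacity $L=1+\sum_ecap_e+\sum_\nu|b_\nu|$. Create a day for each node, in the given order. Each locomotive also receives a *private day*, on which no other locomotive stops.

For an arc $e=(\nu,\nu')$, create a locomotive that stops on day $\nu$, on the next occurrence of day $\nu'$, and on its private day. The private day is inserted after $\nu'$ and before the following node day. The legs after these three stops burn $1$, $L-1$ and $cap_e$, respectively. The delay cost on day $\nu$ is the charge of $e$.

For a node $\nu$, put

$$a_\nu=L-b_\nu-\sum_{e\text{ entering }\nu}cap_e\in[1,L].$$

Create a locomotive that stops on day $\nu$ and on its private day, burning $L$ and $a_\nu$ after these stops. All unspecified delay costs are zero. The instance is simple.

Given a flow, let each locomotive arrive empty on its private day and buy $L$. The locomotive of node $\nu$ buys $a_\nu$ on day $\nu$. If arc $e$ carries $\varphi$, its locomotive buys $\varphi$ at the tail and $cap_e-\varphi$ at the head. All inventories remain in $[0,L]$. The amount dispensed on day $\nu$ is

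$$L+\text{outflow}-\text{inflow}-b_\nu,\tag{8}$$

which is at most $L$. The delay costs equal the charges.

Conversely, take a periodic plan with one truck. Every locomotive leaves its private stop with at most $L$. A node locomotive must therefore buy at least $a_\nu$ on day $\nu$. An arc locomotive must buy amounts $g$ at the tail and $g'$ at the head with $g+g'\ge cap_e$. Set $\varphi=\min\{g,cap_e\}$. Then $g\ge\varphi$ and $g'\ge cap_e-\varphi$, so (8) is at most the amount dispensed, which is at most $L$. The flow is thus feasible, and its charges are at most the delay costs.

Finally, every plan needs a truck, and a plan with more than one costs at least $2CC$. ■

**Proposition 4:** For every positive integer $H$ there is a simple instance with six locomotives such that $Z_\infty\le H+1$ and $Z_m\ge2H$ for all $m\le H$. Thus the factor of two is tight for every fixed $m$.

**Proof:** Take nodes $1,2,3$ with supplies $H^2,0,-1$, and arcs $(1,2),(2,3),(3,2)$ of capacity $H^2$. The first arc has charge $H^2$ and the others are free. Using the first arc once in $H^2$ cycles gives $\Phi\le1$. An $m$-periodic flow uses it at least once per period, so $\Phi_m\ge H^2/m\ge H$. Apply (7) with $CC=H$. ■

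## 4. Limits on strengthening the formulation

Proposition 4 concerns only models that list a few cycles explicitly. A different formulation might describe long plans implicitly, for example by refueling frequencies. The main result applies to all formulations.

**Proposition 5:** Fix $0<\varepsilon<1$. The following hold even for simple instances.

(a) Approximating $Z_\infty$ within a factor of $2-\varepsilon$ is PSPACE-hard. In particular, the decision problem of Proposition 1 is PSPACE-complete.

(b) Unless NP = PSPACE, no polynomial time algorithm converts each instance into a MILP whose minimum lies in $[Z_\infty,(2-\varepsilon)Z_\infty]$.

(c) If the number of trucks is fixed at one, approximating the least long-run delay cost within any constant factor is PSPACE-hard.

It follows from the next proposition, which is proved in Section 5. Recall that deciding the truth of a quantified Boolean formula is PSPACE-complete.

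**Proposition 6:** For every fixed positive integer $K$, a quantified Boolean formula $\Psi$ can be converted in polynomial time into a periodic network with rational data, such that $\Phi\le4$ if $\Psi$ is true and $\Phi\ge K$ if $\Psi$ is false.

**Proof of Proposition 5:** Multiply all the data of the network by a common denominator $G$, and apply Proposition 3 with $CC=KG$. By Proposition 1 and (7), $Z_\infty\le(K+4)G$ if $\Psi$ is true, and $Z_\infty\ge2KG$ otherwise. Choosing $K$ with $(2-\varepsilon)(K+4)<2K$ proves (a).

A MILP as in (b) would have a solution of value at most $(2-\varepsilon)(K+4)G$ exactly when $\Psi$ is true. Here $\varepsilon$ may be assumed rational. Since MILP feasibility is in NP, (b) follows.

With one truck, the least delay cost is at most $4G$ in the first case and at least $KG$ in the second. As $K$ is arbitrary, this proves (c). ■

## 5. The reduction

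The network forces a cheap flow to act as the prover in an interactive proof of $\Psi$. Each round runs on its own time scale, with later rounds running faster. Fixed charges make it expensive to change a message quickly, and capacities force the flow to answer many challenges before the message changes.

The difficulty is that a flow of cost $K$ can follow several conversations at once, and choose most of the challenges in each of them itself. The proof system must therefore remain sound when only a few challenges are unfavorable to the prover.

Locomotives do not appear in this section, so the letters of Section 2 are reused.

### 5.1 A proof that needs few honest rounds

Shen's version [12] of Shamir's arithmetization [11] gives integer polynomials $F_0,\dots,F_R$ in the variables of $\Psi$, with $R$ polynomial in the size of $\Psi$, that have the following properties.

- All total degrees are at most $R$, and $F_0$ is given by an arithmetic formula of polynomial size.
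- $F_R$ is the constant 1 if $\Psi$ is true, and the constant 0 otherwise.
- For each $d\ge1$ a coordinate $i$ is specified. Let $z^0,z^1$ denote $z$ with this coordinate set to 0 and to 1, and let $a=F_{d-1}(z^0)$ and $b=F_{d-1}(z^1)$. Then $F_d(z)$ is given by a specified one of the *rules*
$$ab,\qquad 1-(1-a)(1-b),\qquad (1-z_i)a+z_ib .$$

Repeating the third rule at the end makes $R$ exceed any prescribed constant. Let $n=R^2$, and let $\mathbb F$ be the field of residues modulo a prime $q\in[n^9,2n^9]$.

The following game has $n$ rounds. It maintains a pool of **claims**, where a claim of *depth* $d$ asserts the value of $F_d$ at one point over $\mathbb F$. Initially the pool contains only the claim $F_R(0)=1$. Claims are never removed, and each round adds at most one claim of each depth.

At the start of a round, consider each depth $d\ge1$ that has claims, at points $z_1,\dots,z_s$, where $s\le n$. Let $\gamma_d$ be the polynomial curve of degree less than $2s$ that passes through $z_1^0,z_1^1,\dots,z_s^0,z_s^1$ at the parameters $1,\dots,2s$. The prover announces a univariate polynomial $g_d$ of degree at most $2nR$ for each such depth.

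This message is *legal* if, for each $d$, applying the rule of $F_d$ to the values $g_d(1),\dots,g_d(2s)$ reproduces all the claims of depth $d$. In addition, $g_1$, if present, must equal $F_0\circ\gamma_1$. Legality can be checked in polynomial time.

A challenge $r\in\mathbb F$ ends the round. For each announced $g_d$ with $d\ge2$, the claim $F_{d-1}(\gamma_d(r))=g_d(r)$ joins the pool.

A **transcript** is a complete play with legal messages and arbitrary challenges $r_1,\dots,r_n$. A **history** $h_j$ is a legal partial play that ends with the message of round $j$, before $r_j$. The idea of running a proof on many subsets of the rounds while merging the resulting claims is due to Arnon, Chiesa and Yogev [13]. The game above is a version of it suited to the present purpose.

**Proposition 7:** A transcript always exists. If $\Psi$ is true, the prover has a strategy whose messages are legal for all challenges. If $\Psi$ is false, each history $h$ has an *escape set* $Esc(h)\subseteq\mathbb F$ of size at most $n^2$, such that every transcript has at most $R$ rounds with $r_j\notin Esc(h_j)$.

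**Proof:** If $\Psi$ is true, the prover announces $g_d=F_{d-1}\circ\gamma_d$ throughout.

To obtain a transcript for any $\Psi$, take all challenges equal to 3. Choose $g_R$ with $g_R(1)=g_R(2)=1$ and $g_R(3)=F_{R-1}(\gamma_R(3))$, and announce the other polynomials truthfully. Each rule maps $a=b=1$ to 1, and all added claims are true, so the play is legal.

Now let $\Psi$ be false. Given $h$, let $d$ be the least depth of a false claim in its pool. Legality implies $g_d\ne F_{d-1}\circ\gamma_d$, and hence $d\ge2$. Let $Esc(h)$ consist of the at most $2nR\le n^2$ points at which these two polynomials agree. Any other challenge adds a false claim of depth $d-1$. The least depth of a false claim never increases, so this happens at most $R$ times. ■

### 5.2 Local tests for transcripts

Write a history as the list of its coefficients and challenges, padded with zeros so that its length depends only on the round. The length is at most $n(R(2nR+1)+1)\le n^4$. Let $h(p)$ be the value at $p\in\mathbb F$ of the polynomial with this list of coefficients. Distinct histories of one round agree at fewer than $n^4$ points.

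A transcript is represented by a **word** with $M=nq$ positions $(j,p)$, where $1\le j\le n$ and $p\in\mathbb F$. Position $(j,p)$ holds the symbol $(h_j(p),r_j)$ of the alphabet $\Sigma=\mathbb F^2$. The set $W$ of these words is non-empty. It is recognizable in polynomial time: interpolate $h_n$, read $r_n$, check legality and recompute the word.

The next proposition is a form of the decodable probabilistically checkable proofs of Dinur and Harsha [14]. The form needed here is proved in the appendix.

**Proposition 8:** Fix $\delta>0$. There is a constant $k$ such that, given a circuit recognizing a non-empty set $W\subseteq\Sigma^M$, the following can be constructed in time polynomial in $M$, $|\Sigma|$ and the size of the circuit:

- a bipartite multigraph with sides $U,V$ and positive rational edge weights $w_e$ that sum to 1;
- a non-empty set of labels for each vertex, and a set of *compatible* label pairs for each edge;
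- positions $c_1(u),\dots,c_k(u)$ for each $u\in U$, and symbols $s_1(\alpha),\dots,s_k(\alpha)$ for each label $\alpha$ of $u$.

A labeling chooses one label $\alpha_u$ or $\beta_v$ for each vertex. Draw $e=(u,v)$ with probability $w_e$, and independently draw $i$ uniformly from $\{1,\dots,k\}$. Then:

(a) The position $c_i(u)$ is uniformly distributed.

(b) Each word in $W$ has a labeling that is compatible on all edges, and in which $s_i(\alpha_u)$ is always the symbol of that word at $c_i(u)$.

(c) Suppose that some (position, symbol) pairs are *marked*, and that no word in $W$ contains more than $\delta M/4$ marked pairs. Then every labeling satisfies

$$\Pr\big[\alpha_u,\beta_v\text{ are compatible on }e\text{, and }(c_i(u),s_i(\alpha_u))\text{ is marked}\big]\le\delta .$$

The total weights of the edges at $u$ and at $v$ are denoted by $w_u$ and $w_v$.

### 5.3 The network

Put $B=8K$ and $\delta=(4B^3)^{-2}$. Take $R$ so large that $2/R\le\delta/4$ and $(2K+1)/n<1/2$, and apply Proposition 8. The time scales are

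$$\tau_j=q^{3(n+1-j)},\qquad j=1,\dots,n+1 .$$

A *$j$-block* is an interval of $\tau_j$ cycles that starts at a multiple of $\tau_j$.

A **gate** consists of an entrance node and an exit node joined by a forward arc. Its capacity and charge are those of this arc, and it is *open* in a cycle if the arc carries flow. A **store** is a gate with an additional free arc of the same capacity from the exit back to the entrance, which carries its content to the next cycle.

The network has the following components, in this order, where $1\le j\le n$ and $p,\sigma,r\in\mathbb F$. Unspecified capacities are 1, and unspecified charges and supplies are 0.

1. A source, whose supply is the total capacity of its arcs.
2. A **reservoir** for each $(j,p,\sigma)$. This is a store with capacity $\tau_j/M$ and charge $1/M$. It is fed from the source by a *refill arc* whose capacity and charge are both $\tau_j/M$.
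3. A **buffer** for each $(j,p,\sigma,r)$. This is a store with capacity $2\tau_{j+1}/M$, fed from reservoir $(j,p,\sigma)$ by an arc of capacity $1/(qM)$. It is identified with the pair of position $(j,p)$ and symbol $(\sigma,r)$.
4. A gate $(u,\alpha)$ with charge $w_u$, for each $u\in U$ and each label $\alpha$ of $u$. For each $i\le k$ it is fed from buffer $(c_i(u),s_i(\alpha))$ by an arc of capacity $w_u/k$.
5. A node $(e,\beta)$ for each edge $e=(u,v)$ and each label $\beta$ of $v$. It is fed by the gates $(u,\alpha)$ for which $\alpha,\beta$ are compatible on $e$.
6. A gate $(v,\beta)$ with charge $w_v$, for each $v\in V$ and each label $\beta$ of $v$. For each edge $e$ at $v$, it is fed from $(e,\beta)$ by an arc of capacity $w_e$.
7. A sink with demand $w_v$ for each $v\in V$, fed by all the gates $(v,\beta)$.

The network has polynomial size, and its numbers have polynomially many bits. Components 4–7 adapt the known encoding of labeling problems by static fixed charge flows [15,16]. Components 2 and 3 impose the order of the rounds.

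### 5.4 Proof of Proposition 6

**A true formula.** In cycle $t$, use the transcript that the strategy of Proposition 7 produces against the challenges

$$r_j=\lfloor t/\tau_{j+1}\rfloor\bmod q .$$

Open the gates of the labeling given by Proposition 8(b). Saturate the $k$ arcs entering each chosen gate $(u,\alpha_u)$, and send $w_e$ through each node $(e,\beta_v)$. All demands are met. By Proposition 8(a), exactly $1/M$ is drawn from each buffer $(j,p,h_j(p),r_j)$, and nothing from the other buffers.

Within a $j$-block, $r_1,\dots,r_{j-1}$ are constant, and so is $h_j$. In the first cycle of the block, fill each reservoir $(j,p,h_j(p))$. In each cycle let it send $1/(qM)$ to each of its $q$ buffers, so that it is empty when the block ends.

Let every buffer of round $j$ start the block with $\tau_{j+1}/M$. The block splits into runs of $q\tau_{j+1}$ cycles. In each run, every buffer of a chosen reservoir receives $\tau_{j+1}/M$ and gives up the same amount. Its content stays in $[0,2\tau_{j+1}/M]$ and returns to the starting value. The other buffers keep their content.

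This flow is feasible and has period $\tau_1$. The refill arcs, the reservoirs, the gates of $U$ and the gates of $V$ each cost 1 per cycle on average. Hence $\Phi\le4$.

**A false formula.** Suppose that a periodic flow has average charge at most $K$. Take its period $m$ to be a multiple of $\tau_1$, and let $\chi_t$ be the charge paid in cycle $t$.

Beyond the buffers there are no backward arcs and no positive supplies. The flow in each cycle therefore contains path flows from the buffers that deliver exactly $w_v$ to each sink. Fix such paths. Their total value is 1 in each cycle, and the following steps show that its average is less than 1.

*Step 1: few blocks use many reservoirs.* For a $j$-block $I$, let $\Lambda(I)$ be the set of pairs $(p,\sigma)$ for which reservoir $(j,p,\sigma)$ is open at some time in $I$. Such a reservoir is refilled in $I$ or in the preceding $j$-block, or else it is open throughout the preceding $j$-block. In either case it costs at least $\tau_j/M$ in these two blocks. Summing over the blocks in one period gives

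$$\sum_{j=1}^n\ \sum_{j\text{-blocks }I}|\Lambda(I)|\,\tau_j\le2KMm .$$

Call $I$ *crowded* if $|\Lambda(I)|>nM=n^2q$. The fraction of cycles that lie in a crowded block of any round is at most $2K/n$.

*Step 2: marking.* Let $I$ be a $j$-block that is not crowded. Call a history $h$ of round $j$ *listed* if $(p,h(p))\in\Lambda(I)$ for at least $q/n$ values of $p$. Fewer than $2n^3$ histories are listed. Otherwise, inclusion–exclusion applied to $2n^3$ of them would give

$$|\Lambda(I)|\ge2n^3\cdot\frac qn-\frac{(2n^3)^2}{2}\,n^4=2n^2q-2n^{10}>n^2q .$$

The union $E(I)$ of the escape sets of the listed histories thus has at most $2n^5$ elements.

In cycle $t$, mark buffer $(j,p,\sigma,r)$ if the $j$-block $I$ containing $t$ is not crowded, $(p,\sigma)\in\Lambda(I)$, and $r\notin E(I)$.

Consider the word of any transcript. If round $j$ contributes at least $q/n$ marked pairs to it, then $h_j$ is listed and $r_j\notin E(I)$, so $r_j\notin Esc(h_j)$. By Proposition 7, at most $R$ rounds do so. The fraction of marked pairs in the word is therefore at most $(R+1)/n\le\delta/4$. Thus Proposition 8(c) applies to the marking of every cycle.

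*Step 3: unmarked buffers supply little.* Let $I$ be a $j$-block that is not crowded. The marking of the buffers of round $j$ is constant during $I$. At its start, these $q^3$ buffers together hold at most

$$q^3\cdot\frac{2\tau_{j+1}}M=\frac{2\tau_j}{nq}.$$

An unmarked one can receive flow from its reservoir during $I$ only if $(p,\sigma)\in\Lambda(I)$ and $r\in E(I)$. The total so received is at most

$$n^2q\cdot2n^5\cdot\frac{\tau_j}{qM}=\frac{2n^6\tau_j}{q}.$$

Since $q\ge n^9$, the unmarked buffers of round $j$ supply at most $4\tau_j/n^3$ during $I$. Summed over all rounds and all blocks that are not crowded, this averages at most $4/n^2\le1/n$ per cycle.

*Step 4: marked buffers supply little.* Fix a cycle $t$. Call $v\in V$ *heavy* if more than $B$ of its gates are open, and call $u\in U$ heavy if more than $B^2$ of its gates are open.

The heavy vertices of $V$ have total weight at most $\chi_t/B$, which bounds the value of the paths ending at them. Among the other paths, those using an edge $e$ pass through at most $B$ nodes $(e,\beta)$, so their value is at most $Bw_e$. The heavy vertices of $U$ have total weight at most $\chi_t/B^2$. They therefore account for at most a further $\chi_t/B$.

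The open gates of the remaining vertices can be covered by $B^2$ labelings of $U$ and $B$ labelings of $V$. Fix one labeling of each side. Let $\mu_u$ be the fraction of indices $i$ for which $(c_i(u),s_i(\alpha_u))$ is marked. Let $\rho_u$ be the fraction, by weight, of the edges at $u$ on which the labels are compatible.

By the capacities in components 4 and 6, the paths from marked buffers through the gates of these two labelings have value at most

$$\sum_uw_u\min\{\mu_u,\rho_u\}\le\sum_uw_u\sqrt{\mu_u\rho_u}\le\Big(\sum_uw_u\mu_u\rho_u\Big)^{1/2}\le\sqrt\delta .$$

The last inequality is Proposition 8(c). Hence all the paths from marked buffers in cycle $t$ have value at most $2\chi_t/B+B^3\sqrt\delta$.

Every path belongs to a cycle counted in Step 1, or is counted in Step 3 or Step 4. Averaging over the period gives

$$1\le\frac{2K}n+\frac1n+\frac{2K}B+B^3\sqrt\delta<\frac12+\frac14+\frac14 ,$$

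a contradiction. Hence $\Phi\ge K$. ■

## 6. Extensions

A **positive fuel price** does not affect the tightness of the factor two or Proposition 5(a) and (b). With one yard, every plan pays the same amount $P\sum_iC_i$ for fuel per cycle in the long run. Scaling up the other costs makes this amount negligible.

Proposition 5(b) also limits **relaxations**. Unless NP = PSPACE, no MILP built in polynomial time always has its minimum in $[Z_\infty/(2-\varepsilon),Z_\infty]$, since its objective could be rescaled. For $\ell=1$, the lower bound $Z_1/2$ therefore has the best possible constant guarantee.

The hardness does not arise from **feasibility**. Averaging the cycles of a periodic plan, and allowing refueling at all stops, gives a 1-periodic plan with the same trucks. Whether given contracts suffice is thus a linear programming question.

These are worst-case results. The reduction uses exponentially large volumes and delay costs, and it does not determine the best factor for unary data or for a delay cost common to all stops. Proposition 2 does not cover the optional operational rules of [1], because the plan it builds may exceed a daily limit on the number of refuelings.

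## References

[1] T. Raviv and M. Kaspi, The locomotive fleet fueling problem, Operations Research Letters **40** (2012), pp. 39–45.

[2] S.M. Nourbakhsh and Y. Ouyang, Optimal fueling strategies for locomotive fleets in railroad networks, Transportation Research Part B **44** (2010), pp. 1104–1114.

[3] V.P. Kumar and M. Bierlaire, Optimizing fueling decisions for locomotives in railroad networks, Report TRANSP-OR 111006, EPFL, 2011.

[4] S.C. Graves and J.B. Orlin, The infinite-horizon dynamic lot-size problem with cyclic demand and costs, Working Paper OR 101-80, MIT, 1980.

[5] J.B. Orlin, Minimum convex cost dynamic network flows, Mathematics of Operations Research **9** (1984), pp. 190–207.

[6] J.B. Orlin, The complexity of dynamic/periodic languages and optimization problems, Sloan Working Paper 1679-85, MIT, 1985.

[7] D. Fotakis, S. Kanellopoulos, G. Mitropoulos, A. Pagourtzis, C. Papadimitriou, C. Pergaminelis and T. Tolias, Pinwheel scheduling is PSPACE-complete, arXiv:2611.34869, 2026.

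[8] M.V. Marathe, H.B. Hunt III, R.E. Stearns and V. Radhakrishnan, Approximation algorithms for PSPACE-hard hierarchically and periodically specified problems, SIAM J. Comput. **27** (1998), pp. 1237–1261.

[9] A. Condon, J. Feigenbaum, C. Lund and P. Shor, Random debaters and the hardness of approximating stochastic functions, SIAM J. Comput. **26** (1997), pp. 369–400.

[10] D. Klaška, A. Kučera, V. Musil and V. Řehák, Mean payoff optimization for systems of periodic service and maintenance, arXiv:2305.08555, 2023.

[11] A. Shamir, IP = PSPACE, J. ACM **39** (1992), pp. 869–877.

[12] A. Shen, IP = PSPACE: simplified proof, J. ACM **39** (1992), pp. 878–880.

[13] G. Arnon, A. Chiesa and E. Yogev, Hardness of approximation for stochastic problems via interactive oracle proofs, CCC 2022, LIPIcs **234**, pp. 24:1–24:16.

[14] I. Dinur and P. Harsha, Composition of low-error 2-query PCPs using decodable PCPs, SIAM J. Comput. **42** (2013), pp. 2452–2486.

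[15] G. Even, G. Kortsarz and W. Slany, On network design problems: fixed cost flows and the covering Steiner problem, ACM Trans. Algorithms **1** (2005), pp. 74–101.

[16] D. Chakrabarty, C. Chekuri, S. Khanna and N. Korula, Approximability of capacitated network design, Algorithmica **72** (2015), pp. 493–514.

[17] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan and S. Vadhan, Robust PCPs of proximity, shorter PCPs, and applications to coding, SIAM J. Comput. **36** (2006), pp. 889–974.

[18] I. Dinur and O. Reingold, Assignment testers: towards a combinatorial proof of the PCP theorem, SIAM J. Comput. **36** (2006), pp. 975–1024.

[19] I. Dinur, The PCP theorem by gap amplification, J. ACM **54** (2007), Article 12. See also O. Goldreich and O. Meir, Comment 3 on ECCC report TR05-046, 2007.

[20] U. Feige and J. Kilian, Two-prover protocols: low error at affordable rates, SIAM J. Comput. **30** (2000), pp. 324–346.

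## Appendix – Proof of Proposition 8

The proof uses the following known theorem on **assignment testers** [17–19].

> For every $\Delta>0$ there are a constant $0<\kappa\le1$, a finite alphabet, and a polynomial time algorithm that converts a Boolean circuit into a list of constraints on two variables each. The variables are the input bits and auxiliary variables over that alphabet. Every accepted input extends to an assignment that satisfies all the constraints. If an assignment violates less than a fraction $\kappa$ of them, its input bits are within relative Hamming distance $\Delta$ of an accepted input.

**A single check.** Encode each symbol of $\Sigma$ by a Hadamard codeword. These binary strings have length less than $2|\Sigma|$, and any two differ in half of their bits. Apply the theorem, with $\Delta=\delta/8$, to a circuit that recognizes the encoded words of $W$.

A *left question* $X$ consists of a constraint and a position. An answer consists of a satisfying assignment of that constraint and a symbol. Answers exist because $W$ is non-empty. An answer is called marked if the pair of position and symbol is marked. A *right question* $Y$ is a variable, and an answer is a value for it.

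A *check* draws $X$ uniformly. With probability $1/2$, it takes $Y$ to be a random one of the two variables of the constraint. Otherwise, $Y$ is a random bit of the codeword at the position. The left answer predicts a value for $Y$, by its assignment in the first case and by its symbol in the second. The check passes if the right answer equals this prediction.

Fix answers to all questions. Let $\xi$ be the probability that the check fails, and $\mu$ the probability that the left answer is marked. Under the hypothesis of (c), and with $C=4/\kappa$,

$$\mu\le\delta/2+C\xi .\tag{9}$$

This is immediate if $4\xi\ge\kappa$. Otherwise the right answers violate at most a fraction $4\xi<\kappa$ of the constraints, so their input bits are within $\Delta$ of the encoding of some $\omega\in W$. Let $\lambda$ be the fraction of left questions whose answer has a symbol different from that of $\omega$. Checks of the second kind fail with conditional probability at least $\lambda/2-\Delta$ and at most $2\xi$. Thus

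$$\mu\le\delta/4+\lambda\le\delta/4+2\Delta+4\xi ,$$

which gives (9). By linearity, (9) also holds for randomized answers.

**The graph.** The repetition below, and its analysis by conditioning on some of the answers, follow the approach of Feige and Kilian [20]. Let $T=\lceil4C/\delta\rceil$. Choose $k>T$ so large that $\theta=2/\sqrt{k-T}$ satisfies

$$(C+1)\theta+T/k\le\delta/4 .$$

The vertices of $U$ and $V$ are the $k$-tuples of left and right questions of positive probability. Their labels are the $k$-tuples of answers.

An edge is generated as follows. Draw $t$ uniformly from $\{0,\dots,T-1\}$, and then a uniform set $S$ of $t$ coordinates. For each coordinate in $S$, draw an independent check, which determines both questions there. Draw all other questions independently from their marginal distributions. Each outcome is an edge, weighted by its probability. Two labels are compatible on it if all the checks in $S$ pass.

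Let $c_i(u)$ be the position in the $i$-th question of $u$, and $s_i(\alpha)$ the symbol in the $i$-th answer of $\alpha$. The construction takes polynomial time because $k$ is constant. Property (a) holds because each left question is uniform. Property (b) follows by answering all questions from one satisfying assignment that extends the encoded word.

**Property (c).** Fix a labeling. For $0\le t\le T$, let $\pi_t$ be the probability that all checks pass when $|S|=t$. Fix $t<T$, and condition on $S$ and its checks.

For a tuple $\eta$ of values indexed by $S$, let $a(\eta)$ be the probability that the left label predicts $\eta$. Let $b(\eta)$ be the probability that the right label answers $\eta$. The remaining questions of the two sides are independent, so

$$\pi_t=\mathbb E\sum_\eta a(\eta)b(\eta).$$

For $i\notin S$, let $a_i(\eta\mid X)$ and $b_i(\eta\mid Y)$ be the same probabilities, conditioned also on the $i$-th question of the respective side. The centered conditional expectations of an indicator, given different independent coordinates, are its projections on orthogonal subspaces. By Bessel's inequality,

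$$\sum_{i\notin S}\mathbb E_X\big(a_i(\eta\mid X)-a(\eta)\big)^2\le a(\eta).$$

Sum over $\eta$ and apply the Cauchy–Schwarz inequality. For a uniform $i\notin S$ this gives

$$\mathbb E\max_\eta|a_i(\eta\mid X)-a(\eta)|\le\theta/2 ,$$

and the same bound holds for $b$. All four functions are probability distributions on $\eta$. Hence, for a random check $(X,Y)$,

$$\mathbb E\sum_\eta\big|a_i(\eta\mid X)\,b_i(\eta\mid Y)-a(\eta)b(\eta)\big|\le\theta,\tag{10}$$

$$\mathbb E\sum_\eta\big|a_i(\eta\mid X)-a(\eta)\big|\,b(\eta)\le\theta .\tag{11}$$

Given $S$, its checks, $i$ and $\eta$, define randomized answers for a single check. The answer to $X$ is the $i$-th answer in the left label, conditioned on the $i$-th question being $X$ and on the prediction on $S$ being $\eta$. The answer to $Y$ is defined in the same way from the right label, independently. If a conditioning event has probability zero, any answer is used. Let $\xi_\eta$ and $\mu_\eta$ be the resulting failure and marking probabilities. They satisfy (9).

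The set $S\cup\{i\}$ is a uniform set of size $t+1$. Given its checks, the probability that all of them pass is the sum over $\eta$ of $a_i(\eta\mid X)b_i(\eta\mid Y)$ times the probability that the randomized answers pass the check at $i$. By (10),

$$\pi_{t+1}\le\mathbb E\sum_\eta a(\eta)b(\eta)(1-\xi_\eta)+\theta ,$$

that is,

$$\mathbb E\sum_\eta a(\eta)b(\eta)\xi_\eta\le\pi_t-\pi_{t+1}+\theta .$$

By (11) and (9), the probability of the event in (c), given $|S|=t$ and $i\notin S$, is therefore at most

$$\mathbb E\sum_\eta a(\eta)b(\eta)\mu_\eta+\theta\le\frac\delta2+C(\pi_t-\pi_{t+1})+(C+1)\theta .$$

The event $i\in S$ has probability at most $T/k$. On averaging over $t$ the differences telescope, so the probability in (c) is at most

$$\frac\delta2+\frac CT+(C+1)\theta+\frac Tk\le\delta .\qquad■$$
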